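\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the equality of quantiles and $L_p$-quantiles\\
for the Student $t$ distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L_p$-quantiles of \cite{Chen96} extend quantiles ($p=1$) and expectiles
($p=2$) to asymmetric power losses of any order. \cite{BBP17} proved that the
$L_p$-quantiles of a Student $t$ random variable $Y$ with $p$ degrees of
freedom are its ordinary quantiles. We derive this theorem from one change of
variable. If $g$ is the density of $Z=(Y-m)/\sqrt{p+m^2}$, then $1/Z$ has
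density $|z|^{p-1}g(z)$, and the theorem follows because $Z$ and $1/Z$ have the
same sign. No integral has to be evaluated, and $p$ need not be an integer.
\end{abstract}

\noindent\textbf{Keywords}: Quantiles; expectiles; partial moments; reciprocal
symmetry; Student $t$ distribution.

\section{Introduction}

A quantile minimises an asymmetrically weighted absolute error. Replacing the
absolute error by its square gives the expectiles of \cite{NeweyP87}, and
replacing it by its $p$-th power gives the $L_p$-quantiles of \cite{Chen96}.
These functionals are used both in regression and in risk measurement
\citep[see][]{Bellini14}, and it is natural to ask when two of them agree.
\cite{Koenker93} found that quantiles and expectiles agree at all levels for the
Student $t$ distribution with two degrees of freedom, with any location and
scale.

\cite{BBP17} proved the corresponding statement for $L_p$-quantiles and $p$
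degrees of freedom, for every positive integer $p$. They expand the first order
condition into truncated moments, compute these recursively, and verify the
resulting identities separately for odd and even $p$. The even case also
requires a closed form of the distribution function, identities for double
factorials and the Chu--Vandermonde formula.

The closest work to the present note is \cite{BMP22}, where the theorem is
deduced from an identity between partial moments of complementary orders. For
one tail, that identity is obtained from a tabulated integral and Euler's
transformation of the hypergeometric function. The other tail is reached
through hypergeometric formulas for the complete moments, again with cases
according to parity. The journal version \citep{BMP24} extends the results to
real degrees of freedom and real orders. Our descriptions of the earlier
arguments refer to the arXiv texts; we have not examined the proofs in the
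journal versions.

In this note we replace these computations by a symmetry of the Student density
under $z\mapsto1/z$, which treats both tails and all values of $p$ at once. The
contribution is the proof: the conclusions are due to the authors just cited.
Reciprocal symmetry is itself a classical idea. For $p=1$ the symmetry we use is
a known property of the Cauchy family \citep{Seshadri65,McCullagh96}. For
positive random variables, its version with a power weight is familiar in
finance as put-call symmetry or (quasi) self-duality
\citep{CarrLee09,MolchanovS08}.

Section~\ref{sec:Lp} recalls the definition of $L_p$-quantiles,
Section~\ref{sec:student} establishes the symmetry, and Section~\ref{sec:main}
deduces the theorem and two corollaries.

\section{$L_p$-quantiles}\label{sec:Lp}

Fix $\tau\in(0,1)$ and write $x_\pm=\max(\pm x,0)$. The $L_1$-quantile
$\rho_{1,\tau}(Y)$ of a random variable $Y$ is its ordinary quantile
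$q_\tau(Y)$. For real $p>1$ and $E[|Y|^{p-1}]<\infty$, the $L_p$-quantile
$\rho_{p,\tau}(Y)$ is the unique solution $m\in\R$ of
\begin{equation}\label{eq:foc}
\tau E\left[((Y-m)_+)^{p-1}\right]=(1-\tau)E\left[((Y-m)_-)^{p-1}\right].
\end{equation}
This is the equation with which both \cite{BBP17} and \cite{BMP22} work.

For completeness we recall its link with the loss
$\ell(x)=\tau(x_+)^p+(1-\tau)(x_-)^p$. Since $|\ell'(x)|\le p|x|^{p-1}$, the
function $H(m)=E[\ell(Y-m)-\ell(Y)]$ is finite and, by dominated convergence,
has the continuous derivative $H'(m)=-E[\ell'(Y-m)]$. This derivative increases
strictly from $-\infty$ to $+\infty$, because $\ell'$ does.
Equation~\eqref{eq:foc} says that $H'(m)=0$, so its only solution is the
minimiser of $H$. Subtracting $\ell(Y)$ does not affect the minimiser when
$E[|Y|^p]<\infty$, and it keeps the objective finite for the Student $t$
distribution with $p$ degrees of freedom, for which $E[|Y|^p]=\infty$.

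\section{A symmetry property of the Student $t$ distribution}\label{sec:student}

From now on $Y$ has the Student $t$ distribution with $p$ degrees of freedom,
where $p\geq1$ is real. Thus its density is proportional to
\[
(p+y^2)^{-\frac{p+1}{2}},\qquad y\in\R.
\]
In particular $E[|Y|^{p-1}]<\infty$, and the distribution function $F_Y$ is
continuous and strictly increasing.

\begin{proposition}\label{prop:reciprocal}
Let $m\in\R$ and $s=\sqrt{p+m^2}$, and let $g$ be the density of $Z=(Y-m)/s$.
Then $1/Z$ has density $|z|^{p-1}g(z)$.
\end{proposition}

\begin{proof}
By the choice of $s$ we have $p+(m+sz)^2=s^2+2msz+s^2z^2$. Hence, for some
constant $c>0$,
\[
g(z)=c\left(1+\frac{2m}{s}\,z+z^2\right)^{-\frac{p+1}{2}}.
\]
Replacing $z\neq0$ by $1/z$ divides the bracket by $z^2$, so
$g(1/z)=|z|^{p+1}g(z)$. The density of $1/Z$ is therefore
$z^{-2}g(1/z)=|z|^{p-1}g(z)$.
\end{proof}

\section{$L_p$-quantiles for the Student $t$ distribution}\label{sec:main}

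The following statement contains Theorems~4.1 (odd $p$) and~4.2 (even $p$) in
the arXiv version of \cite{BBP17}. The case $p=2$ goes back to
\cite{Koenker93}.

\begin{theorem}\label{thm:main}
For every real $p\geq1$, a Student $t$ random variable $Y$ with $p$ degrees of
freedom satisfies
\[
\rho_{p,\tau}(Y)=q_\tau(Y)\qquad\text{for all }\tau\in(0,1).
\]
\end{theorem}

\begin{proof}
There is nothing to prove for $p=1$, so let $p>1$. Fix $m\in\R$ and take $s$,
$Z$ and $g$ as in Proposition~\ref{prop:reciprocal}. Since $1/Z$ has the same
sign as $Y-m$,
\begin{align*}
E\left[(Z_+)^{p-1}\right]&=\int_0^\infty|z|^{p-1}g(z)\dd z=P(1/Z>0)=1-F_Y(m),\\
E\left[(Z_-)^{p-1}\right]&=\int_{-\infty}^0|z|^{p-1}g(z)\dd z=P(1/Z<0)=F_Y(m).
\end{align*}
After division by $s^{p-1}$, Equation~\eqref{eq:foc} therefore reads
\[
\tau\,(1-F_Y(m))=(1-\tau)\,F_Y(m).
\]
This holds if and only if $F_Y(m)=\tau$, that is, if and only if $m=q_\tau(Y)$.
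\end{proof}

As in \cite{BBP17}, the equality passes to affine images of $Y$.

\begin{corollary}
If $X\stackrel{d}{=}a+bY$ with $a,b\in\R$, then $\rho_{p,\tau}(X)=q_\tau(X)$ for
all $\tau\in(0,1)$.
\end{corollary}

\begin{proof}
The cases $p=1$ and $b=0$ are trivial. Since $Y\stackrel{d}{=}-Y$, we may
otherwise assume $b>0$. Equation~\eqref{eq:foc} for $X$ at the point $a+bm$ is
$b^{p-1}$ times the same equation for $Y$ at $m$. Hence
$\rho_{p,\tau}(X)=a+b\rho_{p,\tau}(Y)=a+bq_\tau(Y)=q_\tau(X)$.
\end{proof}

The same symmetry gives the more general equality of \cite{BMP22,BMP24}.

\begin{corollary}
For every real $k\in[1,p]$ and all $\tau\in(0,1)$, we have
$\rho_{k,\tau}(Y)=\rho_{p+1-k,\tau}(Y)$.
\end{corollary}

\begin{proof}
The cases $k=1$ and $k=p$ are Theorem~\ref{thm:main}, so let $1<k<p$. Fix
$m\in\R$ and take $Z$ as before. Writing $|Z|^{k-1}=|1/Z|^{1-k}$ and integrating
against the density of $1/Z$, we obtain, for either sign,
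\[
E\left[(Z_\pm)^{k-1}\right]
=\int_{\{\pm z>0\}}|z|^{1-k}\,|z|^{p-1}g(z)\dd z
=E\left[(Z_\pm)^{p-k}\right].
\]
Thus the equations~\eqref{eq:foc} of orders $k$ and $p+1-k$ become identical
after division by $s^{k-1}$ and $s^{p-k}$ respectively, and so they have the
same solution.
\end{proof}

\begin{thebibliography}{}

\bibitem[Bellini et~al.(2014)]{Bellini14}
Bellini, F., B.~Klar, A.~M\"uller, and E.~Rosazza~Gianin (2014).
\newblock Generalized quantiles as risk measures.
\newblock \emph{Insurance Math. Econom.}~\emph{54}, 41--48.

\bibitem[Bernardi et~al.(2017)]{BBP17}
Bernardi, M., V.~Bignozzi, and L.~Petrella (2017).
\newblock On the $L_p$-quantiles for the Student $t$ distribution.
\newblock \emph{Statist. Probab. Lett.}~\emph{128}, 77--83. arXiv:1605.07947.

\bibitem[Bignozzi et~al.(2022)]{BMP22}
Bignozzi, V., L.~Merlo, and L.~Petrella (2022).
\newblock Inter-order relations between moments of a Student $t$ distribution,
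with an application to $L_p$-quantiles.
\newblock arXiv:2209.12855.

\bibitem[Bignozzi et~al.(2024)]{BMP24}
Bignozzi, V., L.~Merlo, and L.~Petrella (2024).
\newblock Inter-order relations between equivalence for $L_p$-quantiles of the
Student's $t$ distribution.
\newblock \emph{Insurance Math. Econom.}~\emph{116}, 44--50.

\bibitem[Carr and Lee(2009)]{CarrLee09}
Carr, P. and R.~Lee (2009).
\newblock Put-call symmetry: extensions and applications.
\newblock \emph{Math. Finance}~\emph{19}(4), 523--560.

\bibitem[Chen(1996)]{Chen96}
Chen, Z. (1996).
\newblock Conditional $L_p$-quantiles and their application to the testing of
symmetry in non-parametric regression.
\newblock \emph{Statist. Probab. Lett.}~\emph{29}(2), 107--115.

\bibitem[Koenker(1993)]{Koenker93}
Koenker, R. (1993).
\newblock When are expectiles percentiles?
\newblock \emph{Econometric Theory}~\emph{9}(3), 526--527.

\bibitem[McCullagh(1996)]{McCullagh96}
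McCullagh, P. (1996).
\newblock M\"obius transformation and Cauchy parameter estimation.
\newblock \emph{Ann. Statist.}~\emph{24}(2), 787--808.

\bibitem[Molchanov and Schmutz(2008)]{MolchanovS08}
Molchanov, I. and M.~Schmutz (2008).
\newblock Geometric extension of put-call symmetry in the multiasset setting.
\newblock arXiv:0806.4506.

\bibitem[Newey and Powell(1987)]{NeweyP87}
Newey, W.~K. and J.~L. Powell (1987).
\newblock Asymmetric least squares estimation and testing.
\newblock \emph{Econometrica}~\emph{55}(4), 819--847.

\bibitem[Seshadri(1965)]{Seshadri65}
Seshadri, V. (1965).
\newblock On random variables which have the same distribution as their
reciprocals.
\newblock \emph{Canad. Math. Bull.}~\emph{8}, 819--824.

\end{thebibliography}

\end{document}
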